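\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\acc}{\mathbf{acc}}
\newcommand{\mng}{\mathbf{mng}}
\newcommand{\now}{\mathbf{app}^{now}}
\newcommand{\nxt}{\mathbf{app}^{next}}
\newcommand{\naf}{\mathbf{not}\ }
\newcommand{\add}{\mathsf{add}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\kb}{\mathit{kb}}
\newcommand{\BR}{\mathit{BR}}
\newcommand{\OP}{\mathit{OP}}
\newcommand{\TKB}{\mathsf{KB}}
\newcommand{\TB}{\mathsf{B}}
\newcommand{\TI}{\mathsf{I}}
\newcommand{\TS}{\mathsf{S}}
\newcommand{\Str}{\mathcal{I}}
\newcommand{\Fam}{\mathfrak{F}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\QE}{Q^{\exists}}
\newcommand{\QA}{Q^{\forall}}
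\newcommand{\Del}{\mathbf{\Delta}^{\mathbf{P}}_{\ell}}
\newcommand{\Sig}{\mathbf{\Sigma}^{\mathbf{P}}_{\ell}}
\newcommand{\Pil}{\mathbf{\Pi}^{\mathbf{P}}_{\ell}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\at}[2]{#1{:}#2}

\title{Reactive Multi-Context Systems:\\ A Direct Proof of the Complexity Bounds\\ under Feasible Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reactive multi-context systems connect heterogeneous knowledge bases and let them evolve in response to an input stream. Brewka et al.\ classified query answering for finite systems and streams according to five types of context complexity. Their proof adapts a machine simulation to the different types and imports the lower bounds from the theory of managed multi-context systems. We prove the classification with one certificate and one reduction, using only textbook complexity theory. The reduction needs two contexts, one time instant, and four forms of bridge rules. We also make explicit the conventions behind the classification. The upper bounds assume that updates can be checked within the context complexity and keep knowledge bases of polynomial size. The lower bounds assume a hard context problem and the availability of a storage context. For $\Del$-contexts, the hardness has to come from the projected belief state. Counterexamples show that the size bound and the storage context cannot be omitted, nor can the last condition unless the polynomial hierarchy collapses.

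\medskip\noindent
\emph{Keywords:} Multi-context systems, Stream reasoning, Computational complexity
\end{abstract}

\section{Introduction}

Applications that monitor their environment often consult several knowledge bases, written in different formalisms, while new data keeps arriving. The reactive multi-context systems (rMCSs) of Brewka, Ellmauthaler, Gon\c{c}alves, Knorr, Leite and P\"uhrer~\cite{rmcs} model such applications. Each knowledge base lives in its own \emph{context}, and \emph{bridge rules} modify it depending on the input and on the beliefs of the contexts. A possible behavior of the system over time is an \emph{equilibria stream}.

Think of a building in which a sensor database, an ontology of equipment and a logic program jointly decide when to sound an alarm. Given a recorded day of sensor readings, an engineer may ask whether the alarm sounds in some possible behavior, or in all of them. These are the problems $\QE$ and $\QA$. The main complexity theorem for rMCSs \cite[Theorem~1]{rmcs} expresses their cost in terms of the cost of reasoning in a single context (Table~\ref{tab} below). Its proof has two parts.

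\paragraph{Membership}
The proof in~\cite{rmcs} guesses the relevant beliefs and then simulates the system step by step. The simulation is adjusted to the class at hand: it calls an oracle, merges its own guesses with those of the oracle, appeals to $\mathbf{PSPACE}=\mathbf{NPSPACE}$, or enumerates the guesses.

\paragraph{Hardness}
The lower bounds are obtained in~\cite{rmcs} from the corresponding classification of equilibrium existence for managed multi-context systems~\cite{mmcs}. A complete proof along this route therefore includes a proof of that earlier classification.

\paragraph{Our Approach}
All rows of the table say the same thing: passing from a context to a system adds one existential quantifier. We prove this directly. For membership, the quantifier ranges over an array that lists the knowledge bases together with the relevant beliefs. Its entries can be checked by independent tests, so no simulation is needed. For hardness, a storage context chooses operations for one other context and checks a propositional formula against that context's beliefs. The contributions are these:
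\begin{itemize}
\item A single certificate gives all upper bounds for finite systems and streams, provided that updates are \emph{feasible}, i.e., checkable within the context complexity and of polynomially bounded cumulative growth.
\item A single reduction gives all lower bounds, without any earlier result on multi-context systems. It uses the given hard contexts unchanged, together with a storage context. In the $\Del$ row, it needs their hardness to come from the projected belief state.
\item The statement in~\cite{rmcs} does not spell out these conventions. We show that it is false without a bound on growth or without an auxiliary context, and that dropping the condition on the $\Del$ row would collapse the polynomial hierarchy.
\end{itemize}

Section~\ref{sec:rmcs} recalls rMCSs, and Section~\ref{sec:compl} states the results. Section~\ref{sec:rel} traces the origin of the ideas used, and Section~\ref{sec:concl} concludes. The theorem is proved in Appendix~\ref{app:main}. The examples showing that it is sharp, on which its proof does not depend, are in Appendix~\ref{app:sharp}.

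\section{Reactive Multi-Context Systems}\label{sec:rmcs}

The notions in this section are those of~\cite{rmcs}.

\subsection{Components}

\begin{definition}[Context]
A \emph{context} $C$ consists of a set $\mathit{KB}$ of knowledge bases, a set $\mathit{BS}$ of belief sets, a set $\OP$ of operations, and functions $\acc:\mathit{KB}\to 2^{\mathit{BS}}$ and $\mng:2^{\OP}\times\mathit{KB}\to\mathit{KB}$. The members of belief sets are its \emph{beliefs}.
\end{definition}

\begin{definition}[rMCS]
An \emph{rMCS} $M$ consists of contexts $C_1,\dots,C_n$, a tuple of input languages, and for each $i$ a set $\BR_i$ of \emph{bridge rules}
\[
h\leftarrow a_1,\dots,a_j,\naf a_{j+1},\dots,\naf a_m .
\]
The head $h$ is $o$ or $\mathbf{next}(o)$ with $o\in\OP_i$. Each atom of the body is either $\at{c}{a}$, with $a$ a belief of $C_c$, or $s{::}a$, with $a$ in the $s$-th input language.
\end{definition}

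\subsection{Semantics}

A \emph{configuration} $\TKB=\tup{\kb_1,\dots,\kb_n}$ has one knowledge base per context, and a \emph{belief state} $\TB=\tup{B_1,\dots,B_n}$ has one belief set per context. An \emph{input} $\TI$ has one subset $I_s$ of each input language. The atom $\at{c}{a}$ is true if $a\in B_c$, the atom $s{::}a$ is true if $a\in I_s$, and $\mathbf{not}$ reverses truth values. We write $\now_i(\TI,\TB)$ for the set of operations $o$ that are heads of rules in $\BR_i$ with a true body. The set $\nxt_i(\TI,\TB)$ is defined in the same way from the heads $\mathbf{next}(o)$.

\begin{definition}[Equilibria Stream]\label{def:stream}
Given a configuration $\TKB$ and an input stream $\Str^1,\dots,\Str^\tau$ with $\tau\ge1$, belief states $\TB^1,\dots,\TB^\tau$ form an \emph{equilibria stream} if, for all $i$ and $t$,
\[
B_i^t\in\acc_i\bigl(\mng_i(\now_i(\Str^t,\TB^t),\kb_i^t)\bigr),
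\]
where $\kb_i^1=\kb_i$ and $\kb_i^{t+1}=\mng_i(\nxt_i(\Str^t,\TB^t),\kb_i^t)$. For $\tau=1$ we speak of an \emph{equilibrium}.
\end{definition}

\begin{example}\label{ex:store}
In the \emph{storage context} $C_{st}$, knowledge bases and belief sets are sets of strings, $\acc(\kb)=\{\kb\}$, and $\mng(O,\kb)=\kb\cup\{e\mid\add(e)\in O\}$. Take it as the only context, with an empty knowledge base and the rules $\add(v)\leftarrow\at{1}{v}$ for $v\in V$. The equilibria are the states $\tup{Y}$ with $Y\subseteq V$. Self-supporting rules thus choose an arbitrary subset.
\end{example}

\section{Complexity}\label{sec:compl}

We fix a family $\Fam$ of contexts from which systems are built. Contexts, knowledge bases, operations, beliefs and input items are coded by strings, with well-formedness decidable in polynomial time. Rule sets and input streams are finite and listed explicitly. Reductions are polynomial-time many-one reductions.

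\begin{definition}[Query Problems]
An instance consists of an rMCS $M$ over $\Fam$, a configuration, an input stream, and a query $\at{k}{b}$. The problem $\QE$ asks whether some equilibria stream has $b\in B_k^t$ for some $t$. The problem $\QA$ asks whether every equilibria stream has $b\in B_k^t$ for some $t$.
\end{definition}

The set $R_i$ of \emph{relevant beliefs} consists of all $a$ such that $\at{i}{a}$ is the query or occurs, negated or not, in a rule body of $M$. A \emph{projected state} is any tuple $\TS=\tup{S_1,\dots,S_n}$ with $S_i\subseteq R_i$. The \emph{projection} of a belief state $\TB$ is $\tup{B_1\cap R_1,\dots,B_n\cap R_n}$. Rule bodies are evaluated on projected states just as on belief states.

\begin{definition}[Context Complexity]
A \emph{setting} $\sigma=(M,\at{k}{b},\TKB,\TI,i)$ consists of an rMCS over $\Fam$, a query, a configuration, an input, and the index of a context. The \emph{context problem} $\CP$ asks, for a setting $\sigma$ and a projected state $\TS$, whether
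\[
\text{some } B\in\acc_i\bigl(\mng_i(\now_i(\TI,\TS),\kb_i)\bigr)\text{ has } B\cap R_i=S_i .
\]
The family $\Fam$ has \emph{context complexity} $\X$ if $\CP\in\X$.
\end{definition}

Two conventions remain to be fixed. The first concerns updates. In~\cite{rmcs} they are carried out within the resources of the simulating machine, and the proof of Theorem~3 there charges their cost to the context complexity. We express this as follows.

\begin{definition}[Feasible Updates]
The family $\Fam$ has \emph{$\X$-feasible updates} if
\begin{description}
\item[(U1)] deciding $\kb'=\mng(O,\kb)$, given $C\in\Fam$, $O$, $\kb$ and $\kb'$, is in $\X$; and
\item[(U2)] the result of updating $\kb$ successively by $O_1,\dots,O_t$ in $C$ has size at most a fixed polynomial in the size of the list $(C,\kb,O_1,\dots,O_t)$.
\end{description}
\end{definition}

No particular coding is prescribed, and codes need not be unique as long as $\mng$ acts on them. In particular, a knowledge base of any size may be coded by an initial knowledge base and the list of updates that produced it. Then (U1) and (U2) hold automatically, and the cost of updating becomes part of the context problem. Our statement thus also covers the reading in which context complexity is measured against the original data rather than the current knowledge base.

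The second convention concerns hardness. In~\cite{rmcs}, the context problem is posed for a given projected state, and it is left open how far a reduction may also vary the setting. We treat both possibilities.

\begin{definition}[State-Hardness]
The problem $\CP$ is \emph{hard} for $\X$ if every language in $\X$ has a reduction $z\mapsto(\sigma,\TS)$ to $\CP$. It is \emph{state-hard} for $\X$ if the reduction can be chosen so that $\sigma$ depends only on the length of $z$.
\end{definition}

For a class $\X$, let $\exists\X$ be the class of languages $\{x\mid \exists y\in\{0,1\}^{q(|x|)}:\tup{x,y}\in A\}$ with $A\in\X$ and $q$ a polynomial. Pairs are coded so that $|\tup{x,y}|$ depends only on $|x|$ and $|y|$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|ll|}
\hline
Context complexity $\X$ & $\QE$: $\exists\X$ & $\QA$: $\mathbf{co}\exists\X$\\
\hline
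$\mathbf{P}$ & $\mathbf{NP}$ & $\mathbf{coNP}$\\
$\Del$ $(\ell\ge2)$ & $\Sig$ & $\Pil$\\
$\Sig$ $(\ell\ge1)$ & $\Sig$ & $\Pil$\\
$\mathbf{PSPACE}$ & $\mathbf{PSPACE}$ & $\mathbf{PSPACE}$\\
$\mathbf{EXPTIME}$ & $\mathbf{EXPTIME}$ & $\mathbf{EXPTIME}$\\
\hline
\end{tabular}
\caption{The classification of \cite[Theorem~1]{rmcs}.}\label{tab}
\end{table}

\newcommand{\mainstatement}{%
Let $\X$ be a class in the first column of Table~\ref{tab}.
\begin{enumerate}
\item If $\Fam$ has context complexity $\X$ and $\X$-feasible updates, then $\QE\in\exists\X$ and $\QA\in\mathbf{co}\exists\X$.
\item If $\Fam$ contains $C_{st}$ and $\CP$ is hard for $\X$ (state-hard in the $\Del$ row), then $\QE$ is $\exists\X$-hard and $\QA$ is $\mathbf{co}\exists\X$-hard, even for two contexts and $\tau=1$.
\end{enumerate}}

\begin{theorem}\label{thm}
\mainstatement
\end{theorem}

Adding $C_{st}$ to a family preserves both hypotheses of part~1, so its presence costs nothing. Moreover, every entry of the table is attained.

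\begin{proposition}\label{prop:tight}
For every row of Table~\ref{tab}, some family of two contexts satisfies all hypotheses of Theorem~\ref{thm}. For this family, $\QE$ and $\QA$ are complete for the classes listed.
\end{proposition}

Finally, (U2), the storage context and state-hardness are not artifacts of our proof.

\begin{proposition}\label{prop:need}\leavevmode
\begin{enumerate}
\item Some family has context complexity $\mathbf P$ and a polynomial-time management function, but neither $\QE$ nor $\QA$ is in $\mathbf{EXPTIME}$.
\item For every row, some family without $C_{st}$ has $\X$-feasible updates and an $\X$-complete context problem, but $\QE$ is true and $\QA$ is false on every instance.
\item For every $\ell\ge2$, some family containing $C_{st}$ has $\mathbf P$-feasible updates and a $\Del$-complete context problem, but $\QE\in\Del$. For this family, $\QE$ is not $\Sig$-hard unless $\Sig=\Del$.
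\end{enumerate}
\end{proposition}

\section{Related Work}\label{sec:rel}

\subsection{Static Multi-Context Systems}

Equilibria are due to Brewka and Eiter~\cite{mcs}, who also point out the self-support used in Example~\ref{ex:store}. Context complexity and projection onto relevant beliefs come from Eiter, Fink, Sch\"uller and Weinzierl~\cite{efsw}, as does the idea of deriving static upper bounds from closure of a class under conjunction and projection. Our membership argument applies their method to all time instants at once, with the knowledge bases included in the guess. The classification for managed systems is in~\cite{mmcs}. Guessing an assignment and detecting violated clauses by rules is a standard technique of logic programming. We use it to constrain both the operations sent to an arbitrary context and the beliefs it returns, which lets one construction serve every row and both problems.

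\subsection{Dynamic Multi-Context Systems}

Apart from~\cite{rmcs}, the closest work is its precursor by Brewka, Ellmauthaler and P\"uhrer~\cite{bep}. It gives the same simulation for membership and indicates two reductions for hardness: one from static equilibrium existence for polynomial contexts, and one from the context problem otherwise. The idea of reducing from the context problem is therefore theirs. By itself it transfers $\X$-hardness, whereas our reduction also supplies the existential quantifier. Cabalar et al.~\cite{ccgf} state an analogous classification for another dynamic extension. Both papers assume polynomial-time management functions. Proposition~\ref{prop:need}(1) shows that, for rMCSs, this assumption alone does not give the upper bounds.

\section{Conclusions}\label{sec:concl}

With feasible updates, querying a finite rMCS over a finite stream costs at most one existential quantifier more than the context problem. Under the hardness hypothesis of Theorem~\ref{thm}, one storage context realizes this quantifier in a single time instant. The simplification over~\cite{rmcs} is that membership needs no separate machine constructions and hardness needs no prior classification of static systems. We have not considered the further results of~\cite{rmcs} on grounded and well-founded streams.

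\begin{thebibliography}{9}

\bibitem{mcs}
Brewka, G., Eiter, T., 2007. Equilibria in heterogeneous nonmonotonic multi-context systems. In: Proc.\ AAAI 2007, pp.\ 385--390.

\bibitem{mmcs}
Brewka, G., Eiter, T., Fink, M., Weinzierl, A., 2011. Managed multi-context systems. In: Proc.\ IJCAI 2011, pp.\ 786--791.

\bibitem{rmcs}
Brewka, G., Ellmauthaler, S., Gon\c{c}alves, R., Knorr, M., Leite, J., P\"uhrer, J., 2016. Reactive multi-context systems: Heterogeneous reasoning in dynamic environments. arXiv:1609.03438.

\bibitem{bep}
Brewka, G., Ellmauthaler, S., P\"uhrer, J., 2014. Multi-context systems for reactive reasoning in dynamic environments. In: Proc.\ ECAI 2014, pp.\ 159--164. See also arXiv:1505.05366.

\bibitem{ccgf}
Cabalar, P., Costantini, S., De Gasperis, G., Formisano, A., 2021. Multi-context systems: Dynamics and evolution. arXiv:2106.06780.

\bibitem{cook}
Cook, S.~A., 1971. The complexity of theorem-proving procedures. In: Proc.\ STOC 1971, pp.\ 151--158.

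\bibitem{efsw}
Eiter, T., Fink, M., Sch\"uller, P., Weinzierl, A., 2014. Finding explanations of inconsistency in multi-context systems. Artif.\ Intell.\ 216, 233--274.

\bibitem{stock}
Stockmeyer, L.~J., 1976. The polynomial-time hierarchy. Theor.\ Comput.\ Sci.\ 3~(1), 1--22.

\end{thebibliography}

\appendix

\section{Proofs Complexity}\label{app:main}

We use three textbook facts, in which $\X$ is any class in the first column of Table~\ref{tab}.

\begin{description}
\item[(F1)] The second column of the table is indeed $\exists\X$. In the first three rows this is the quantifier characterization of the polynomial hierarchy~\cite{stock}. In the last two, one tries all witnesses $y$.
\item[(F2)] A conjunction of polynomially many tests, generated in polynomial time and each asking for membership in one of finitely many fixed languages in $\X$, is decidable in $\X$. One runs the tests in turn and accepts if all accept.
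\item[(F3)] (Cook--Levin construction~\cite{cook}.) Let $P(x,u,y)$ be a polynomial-time predicate. From $x$ and the lengths of the bit strings $u$ and $y$ in unary, one can compute in polynomial time a CNF formula $\varphi(u,v)$ such that, for every $u$, we have $\exists y\,P(x,u,y)$ iff $\exists v\,\varphi(u,v)$.
\end{description}

\noindent\textbf{Theorem~\ref{thm}.} {\itshape\mainstatement}

\begin{proof}[Proof of membership]
Given an instance, call an array of knowledge bases $\kb_i^t$ and sets $S_i^t\subseteq R_i$ ($1\le i\le n$, $1\le t\le\tau$) a \emph{trace} if $\kb_i^1=\kb_i$ and, for all $i$ and $t$, with $\TS^t=\tup{S_1^t,\dots,S_n^t}$,
\begin{itemize}
\item[(a)] some $B_i^t\in\acc_i(\mng_i(\now_i(\Str^t,\TS^t),\kb_i^t))$ has $B_i^t\cap R_i=S_i^t$;
\item[(b)] $\kb_i^{t+1}=\mng_i(\nxt_i(\Str^t,\TS^t),\kb_i^t)$ if $t<\tau$.
\end{itemize}
Rule bodies mention only relevant beliefs, so a belief state and its projection trigger the same operations. Hence the knowledge bases and projections of an equilibria stream form a trace. Conversely, given a trace, choose sets $B_i^t$ as in (a). The belief state $\TB^t$ that they form has projection $\TS^t$. It may therefore replace $\TS^t$ in (a) and (b), which gives Definition~\ref{def:stream}. Since $b\in R_k$,
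\begin{align*}
\QE\text{ holds}&\iff\text{some trace has } b\in S_k^t\text{ for some }t,\\
\QA\text{ fails}&\iff\text{some trace has } b\notin S_k^t\text{ for all }t.
\end{align*}
By (U2), traces have polynomial size. Each test (a) is an instance of $\CP\in\X$, and each test (b) is in $\X$ by (U1). By (F2), both right-hand sides are in $\exists\X$.
\end{proof}

\begin{proof}[Proof of hardness]
Let $L\in\exists\X$. There are a polynomial $q$ and polynomial-time computable settings $\sigma_x$ and projected states $\TS_{x,y}$ such that
\begin{equation}\label{eq:L}
x\in L\iff(\sigma_x,\TS_{x,y})\in\CP\text{ for some }y\in\{0,1\}^{q(|x|)}.
\end{equation}
Indeed, in the last three rows $L\in\X$, and we take $q=0$. In the first two, we apply state-hardness to the language of pairs $\tup{x,y}$ that defines $L$. (For $\mathbf P$, state-hardness is automatic. Fix one empty storage context without rules and a query $\at{1}{b}$. The reduction decides its input and outputs $\tup{\emptyset}$ for yes and $\tup{\{b\}}$ for no.)

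Fix $x$, let $\sigma_x=(M,\at{k}{b},\TKB,\TI,i)$, and let $G$ be the set of operations occurring in $\BR_i$. Each $y$ determines the set $O_y=\now_i(\TI,\TS_{x,y})\subseteq G$ and the $i$-th component $T_y\subseteq R_i$ of $\TS_{x,y}$. By (F3), we can compute a CNF formula $\varphi$ whose models, with the auxiliary variables omitted, describe exactly the pairs $(O_y,T_y)$. We name its variables by atoms: $\at{1}{a}$ for $a\in R_i$, and $\at{2}{v}$ for $v\in V$, where $V$ consists of $G$ and new names for the auxiliary variables. Then \eqref{eq:L} says that $x\in L$ iff $\varphi$ is true in some pair $\tup{B,Y}$ with
\begin{equation}\label{eq:pair}
Y\subseteq V\quad\text{and}\quad B\in\acc_i(\mng_i(Y\cap G,\kb_i)).
\end{equation}

Now take $C_i$ as context~1 and $C_{st}$ as context~2, with configuration $\tup{\kb_i,\emptyset}$ and a single empty input. With two new strings $\yes,\no\notin V$, the bridge rules are
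\[
\begin{array}{lr@{\;}ll}
\text{context 1:}& o&\leftarrow\at{2}{o} & \text{for }o\in G,\\[3pt]
\text{context 2:}& \add(v)&\leftarrow\at{2}{v} & \text{for }v\in V,\\[3pt]
& \add(\no)&\leftarrow\bar\lambda_1,\dots,\bar\lambda_m & \text{for each clause }\lambda_1\vee\dots\vee\lambda_m\text{ of }\varphi,\\[3pt]
& \add(\yes)&\leftarrow\naf\at{2}{\no}, &
\end{array}
\]
where $\bar\lambda$ is the body literal complementary to $\lambda$. The second line lets context~2 believe any $Y\subseteq V$. The first makes context~1 hold any $B$ as in \eqref{eq:pair}. The last two add exactly one more belief $e$ to context~2, namely $e=\yes$ if $\varphi$ is true in $\tup{B,Y}$, and $e=\no$ otherwise. So the equilibria are precisely these states $\tup{B,Y\cup\{e\}}$, and
\[
x\in L\iff\QE\text{ holds for }\at{2}{\yes}\iff\QA\text{ fails for }\at{2}{\no}.
\]
The system is computable from $x$ in polynomial time.
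\end{proof}

\section{Proofs Sharpness}\label{app:sharp}

Below, $A\subseteq\{0,1\}^*$ is a complete language for the class $\X$ of the row in question.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For a word $w$, let $[w]=\{(j,w_j)\mid1\le j\le|w|\}$. Let $C_A$ be like $C_{st}$, except that $\acc(\kb)=\emptyset$ unless $\kb=[w]$ for some $w\in A$. In the family $\{C_A,C_{st}\}$, updates are unions and hence feasible. The context problem is the conjunction of a polynomial-time test and at most one test for membership in $A$, so it is in $\X$.

For state-hardness, let $f$ reduce a given language in $\X$ to $A$, with $|f(z)|\le p(|z|)$ for a polynomial $p\ge1$. Take $C_A$ as the only context, with empty knowledge base and input, the query $\at{1}{(1,0)}$, and the rules $\add(e)\leftarrow\at{1}{e}$ for all $e\in\{1,\dots,p(|z|)\}\times\{0,1\}$. This setting depends only on $|z|$. The projected state $\tup{[f(z)]}$ triggers exactly the additions of its own elements, so it is accepted iff $f(z)\in A$.
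\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
(1) By the time hierarchy theorem, some language $L\notin\mathbf{EXPTIME}$ is decided by a deterministic machine $T$ within $c^{2^{|w|}}$ steps, for an integer constant $c\ge2$. Take one context with knowledge bases $(w,1^m)$. Its only operation $\mathsf{sq}$ replaces $m$ by $m^2$, and the empty update changes nothing. Its only acceptable belief set is $\{\yes\}$ if $T$ accepts $w$ within $m$ steps, and $\emptyset$ otherwise. Both $\mng$ and $\CP$ take polynomial time. Use the single rule $\mathbf{next}(\mathsf{sq})\leftarrow{}$ with empty body, the initial knowledge base $(w,1^c)$, and $|w|+1$ empty inputs. There is exactly one equilibria stream, and $m=c^{2^{t-1}}$ at time $t$. So for the query $\at{1}{\yes}$, each of $\QE$ and $\QA$ holds iff $w\in L$.

(2) Take one context whose knowledge bases are words $w$, with one operation and $\mng(O,w)=w$. Its acceptable belief sets are $\emptyset$ and $\{a,b\}$, and also $\{a\}$ if $w\in A$. Each instance of $\CP$ is trivial or asks whether $w\in A$. The latter happens for the projected state $\tup{\{a\}}$ when a rule mentions both $\at{1}{a}$ and $\at{1}{b}$. So $\CP$ is $\X$-complete. Yet every system has an equilibria stream in which all belief sets are $\{a,b\}$, and one in which all are empty.

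(3) Let $\X=\Del$. Let $C$ have words as knowledge bases, no operations, no beliefs, and $\mng(\emptyset,w)=w$. Put $\acc(w)=\{\emptyset\}$ if $w\in A$, and $\acc(w)=\emptyset$ otherwise. The family $\{C,C_{st}\}$ has $\mathbf P$-feasible updates and a $\Del$-complete context problem. No bridge rule can read or modify a copy of $C$. So $\QE$ holds iff every such copy has its knowledge base in $A$ and $\QE$ holds for the storage contexts alone. The latter question is in $\mathbf{NP}\subseteq\Del$ by Theorem~\ref{thm}(1). By (F2), $\QE\in\Del$.
\end{proof}

\end{document}
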